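# Memory Threshold of the $l_0$-RLS Adaptive Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how short the memory $1/(1-\lambda)$ of the $l_0$-RLS adaptive filter can be when it identifies a sparse system with $N$ taps from independent Gaussian regressors. Theorem 1 bounds the steady state mean square deviation from below for every setting of the zero attractor, and Theorem 2 gives a matching upper bound. Theorem 3 shows that the critical memory is $N/\log N$. If $N(1-\lambda)=\theta\log N$, the best deviation for a fixed set of nonzero taps is $N^{\theta-1+o(1)}$ for $0<\theta<1$, and it stays away from zero for $\theta>1$.

**Index terms:** Sparse Systems, $l_0$-Recursive Least Squares, Forgetting Factor, Mean Square Deviation, Compressed Sensing.

## I. Introduction

A zero attractor derived from an approximation of the $l_0$ norm was introduced for the LMS filter in [1] and analyzed in [2]. Its recursive least squares counterpart, the $l_0$-RLS, is due to Eksioglu and Tanc [3]. Other sparse RLS filters use thresholding instead [4], [5].

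The steady state mean square deviation (MSD) of the $l_0$-RLS was computed by Mukhopadhyay, Das and Chakraborty [6], [7], and a transient model of the related $l_1$-RLS is given in [8]. These analyses replace the sample autocorrelation matrix by its mean. This is appropriate when the memory $1/(1-\lambda)$ is much longer than the filter length $N$. Memory comparable to $N$ has been studied for least squares filters without an attractor [9].

A main promise of sparsity, however, is that far fewer than $N$ observations should suffice. With $K$ nonzero taps, the Lasso needs only on the order of $K\log N$ [10]. For a system without small taps, and with a constant attractor strength, Theorem 2 of [7] gives a normalized MSD of
$$K\frac{1-\lambda}{1+\lambda}+O\big(N(1-\lambda)^2\big).$$
If this formula could be extrapolated, any memory much larger than $K+\sqrt N$ would be enough. We therefore ask: *how short can the memory of the $l_0$-RLS be, if its attractor is tuned in the best possible way?*

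The answer is $N/\log N$, with leading constant one, even for a system with a single nonzero tap. Below the threshold, no tuning makes the MSD tend to zero. Above it, the filter behaves as if it had to estimate about $K+\lambda^{-N}$ taps. To our knowledge, this regime has not been analyzed before.

The following rough calculation explains the result. The attractor is multiplied by the inverse autocorrelation matrix, whose large eigenvalues are about $\lambda^{-N}/N$. An attractor of strength $a$ thus takes steps of squared length about $a^2\lambda^{-2N}/N$, while leaving noise of power about $1/(a^2N)$ in the zero taps. The two balance at $\lambda^{-N}/N$.

The proofs treat the exact recursion. They assume nothing about the distribution or signs of the weights, or about which weights lie in the attraction range. The lower bound uses a random subspace argument in the manner of Kashin [11] and a volume count similar to those behind data rate theorems in control [12]. The upper bound uses the net argument for restricted isometries [13] and the last-iterate technique of Shamir and Zhang [14].

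## II. Brief Review of the $l_0$-RLS Algorithm

The filter observes $x(n)\in\mathbb R^N$ and $d(n)=x^T(n)w_0+v(n)$ for $n\ge0$. Its parameters are $\lambda\in(0,1)$, $\alpha>0$ and $\gamma\ge0$. With $\beta=\gamma(1-\lambda)$, the update is [3], [7]
$$w(n)=w(n-1)+k(n)e(n)+\beta P(n)g(w(n-1)).\tag{1}$$
Here $e(n)=d(n)-x^T(n)w(n-1)$, $P(n)=\Phi^{-1}(n)$, and
$$\Phi(n)=\lambda\Phi(n-1)+x(n)x^T(n),\qquad k(n)=P(n)x(n)=\frac{P(n-1)x(n)}{\lambda+x^T(n)P(n-1)x(n)}.$$
The function $g$ acts entrywise. It equals $\alpha^2t-\alpha\,\mathrm{sgn}(t)$ on the attraction range $|t|\le1/\alpha$ and vanishes elsewhere.

We write
$$\mu=1-\lambda,\qquad L=\lambda^{-N},\qquad a=\beta\alpha,\qquad b=\beta\alpha^2.$$
Then
$$\beta g(t)=-\mathrm{sgn}(t)(a-b|t|)_+,\qquad |\beta g(t)+a\,\mathrm{sgn}(t)|\le\min\{a,b|t|\}.\tag{2}$$
Let $h(n)=w(n)-w_0$, $G(n)=\beta g(w(n-1))$ and $u(n)=\Phi(n)h(n)$. Multiplying (1) by $\Phi(n)$, as in [8], gives
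$$\Phi(n)\big(h(n)-h(n-1)\big)=x(n)e(n)+G(n),\tag{3}$$
$$u(n)=\lambda u(n-1)+x(n)v(n)+G(n).\tag{4}$$

The index sets $\mathcal C_0$, $\mathcal C_S$ and $\mathcal C_L$ correspond to $w_{0,i}=0$, $0<|w_{0,i}|<1/\alpha$ and $|w_{0,i}|\ge1/\alpha$. Put $\mathcal C_1=\mathcal C_S\cup\mathcal C_L$ and $K=|\mathcal C_1|$. The vector $y_{\mathcal C}$ agrees with $y$ on $\mathcal C$ and is zero elsewhere. Unmarked norms are Euclidean or spectral.

## III. Convergence Analysis for Short Memory

We work under the following assumptions.

1. The regressors $x(n)$ are independent with law $\mathcal N(0,\sigma_x^2I)$. This is the Gaussian form of the independence assumption.
2. The noise $v(n)$ is i.i.d. $\mathcal N(0,\sigma_v^2)$ with $\sigma_v>0$, and is independent of the regressors.
3. The vector $w(-1)$ is deterministic, and $P(-1)=\delta I$ with $\delta>0$.

We take $\sigma_x=\sigma_v=1$. This loses nothing: measure the weights in units of $\sigma_v/\sigma_x$ and replace $(\alpha,\gamma)$ by $(\alpha\sigma_v/\sigma_x,\gamma/\sigma_v^2)$.

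Let $\underline D$ and $\overline D$ be the lower and upper limits of
$$\frac1T\sum_{n=0}^{T-1}E\|h(n)\|^2\qquad(T\to\infty).$$
Both equal the usual steady state MSD whenever that exists. Throughout, the meaning of "large $n$" may depend on all the parameters.

We use two standard facts besides Bernstein's inequality.

* **(F1)** The singular values of an $m\times m'$ standard Gaussian matrix, $m\ge m'$, lie within $\sqrt{m'}+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ [15].
* **(F2)** A polynomial $\psi$ of degree $j\ge1$ in standard Gaussian variables satisfies $\Pr(|\psi|\le t)\le C_\psi t^{1/j}$ [16]. Hence $\log|\psi|$ is integrable for every nonzero rational function $\psi$.

### A. A Lower Bound for Every Attractor Setting

***Theorem 1.*** For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, if $N,L\ge1/c_\varepsilon$ and $K\le c_\varepsilon N$, then
$$\underline D\ \ge\ c_\varepsilon\min\Big\{1,\frac{L^{1-\varepsilon}}N\Big\}\qquad\text{for all }\alpha>0,\ \gamma\ge0.$$

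*Proof.* The positive constants $c,C,c_1,C_1$ depend only on $\varepsilon$, and $c,C$ may change from line to line. Put
$$\ell=\lfloor\varepsilon N/6\rfloor,\qquad m=N-2\ell,\qquad \Lambda=\lambda^{-m}/N.$$

**Step 1: the attractor cannot avoid the weakly excited directions.** This step needs only $L\ge e$ and $N$ large.

Split the past regressors into blocks of $N$, numbered $i=0,1,\dots$ backwards in time. Block $i$ has weight at most $e^{-i}$ in $\Phi(n)$. Applying (F1) to it with $t^2=2(i+2)N$ shows that, for large $n$,
$$\Pr\big(\|\Phi(n)\|>C_1N\big)\le e^{-N}.\tag{5}$$

Let $\Pi(n)$ project onto the orthogonal complement of $x(n),\dots,x(n-m+1)$. Call a time $n\ge m$ *good* if $\|\Pi(n)\Phi(n)\|\le C_1/\Lambda$ and
$$\|\Pi(n)y\|\ge c_1\|y\|\quad\text{whenever }\|y\|_0\le\ell\text{ or }y\in\{\pm1\}^N.\tag{6}$$
Goodness depends only on the regressors. Since $\Pi(n)\Phi(n)=\lambda^m\Pi(n)\Phi(n-m)$, the first requirement is controlled by (5).

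For a fixed unit vector $y$, the variable $\|\Pi(n)y\|^2$ has law $\mathrm{Beta}(\ell,m/2)$. Thus
$$\Pr\big(\|\Pi(n)y\|\le2c_1\big)\le\frac{(2Nc_1^2)^\ell}{\ell!}\le(Cc_1^2)^\ell.$$
After normalization, the vectors in (6) have a $c_1$-net of size at most $2^{N+1}(3/c_1)^\ell$. So (6) fails with probability at most $2^{N+1}(3Cc_1)^\ell$, which is below $e^{-N}$ if $c_1$ is small. Every large $n$ is therefore good with probability at least $1-2e^{-N}$.

At a good time,
$$\|\Pi(n)G(n)\|\le\frac{C_1}\Lambda\|h(n)-h(n-1)\|,\qquad y^TP(n)y\ge\frac\Lambda{C_1}\|\Pi(n)y\|^2\quad\text{for all }y.\tag{7}$$
The first inequality follows by applying $\Pi(n)$ to (3). The second follows from the Cauchy–Schwarz bound $\|\Pi y\|^4\le(y^TPy)(y^T\Pi\Phi\Pi y)$.

**Step 2: a steep attractor can seldom act on many taps.** Let $s_i(n)=\mathrm{sgn}\,w_i(n)$ if $|w_i(n)|\le1/\alpha$, and $s_i(n)=0$ otherwise. Call $n$ *crowded* if $\|s(n)\|_0>\ell$. Let $Z_T$ count the good crowded times in $[N-1,T-1]$, and put $B=bc_1^2\Lambda/C_1$. We claim that, if $b>0$, every limit point $p$ of $EZ_T/T$ satisfies
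$$p\,(\ell\log B-N\log3)\le\log L+\frac{2N}B+1.\tag{8}$$

Fix a deterministic sequence $\mathbf s$ of patterns $s(-1),\dots,s(T-1)\in\{0,\pm1\}^N$, and let $S(n)=\mathrm{diag}\,|s(n)|$. Starting from $u(-1)$, define
$$u^{\mathbf s}(n+1)=A_nu^{\mathbf s}(n)+x(n+1)v(n+1)-as(n)+bS(n)w_0,\qquad A_n=\lambda I+bS(n)P(n).$$
By (4), the true trajectory equals $u^{\mathbf s}$ for its own sequence of patterns. We have
$$\det A_n=\lambda^N\det\big(I+\lambda^{-1}bS(n)P(n)S(n)\big)\ge1/L.$$
At a good time, (6), (7) and eigenvalue interlacing improve this to
$$\det A_n\ge B^{\min\{\|s(n)\|_0,\ell\}}/L.\tag{9}$$

The vector $u^{\mathbf s}(N-1)$ is affine in $v(0),\dots,v(N-1)$. Its Jacobian $J$ has columns $A_{N-2}\cdots A_jx(j)$, $0\le j<N$. Each step of the recursion multiplies the existing columns by an invertible matrix determined by past regressors, and then appends an independent Gaussian column. Hence $J$ is almost surely invertible. The same is then true of the Jacobian $A_{T-1}\cdots A_{N-1}J$ of $u^{\mathbf s}(T)$. As there are finitely many pattern sequences, $w(T)$ has a density for every $T\ge N-1$.

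Let $Y$ be the maximum of $1/|\det J|$ over the $3^{N^2}$ choices of the first $N$ patterns. By (F2), $E|\log Y|<\infty$. Given all regressors, the density of $u^{\mathbf s}(T)$ is at most $Y/\prod_{n=N-1}^{T-1}\det A_n$. Put $t=\ell\log B-N\log3$. Summing over $\mathbf s$ and using $\int e^{-2\|u\|_1}du=1$, we get
$$E\big[e^{tZ_T-2\|u(T)\|_1}\,\big|\,x\big]\le3^{N^2}Y\prod_{n=N-1}^{T-1}\ \sum_{s(n)}\frac{\exp\big(t\,\mathbf 1\{n\text{ good},\ \|s(n)\|_0>\ell\}\big)}{\det A_n}.$$
At a good time, (9) bounds the inner sum by $L[(1+2/B)^N+1]\le2Le^{2N/B}$. At any other time it is at most $3^NL$.

Now take logarithms, apply Jensen's inequality on the left, take expectations and divide by $T$. Since $G$ is bounded, (4) gives $\sup_TE\|u(T)\|_1<\infty$. As $\log2+2e^{-N}N\log3\le1$ for large $N$, we obtain (8).

**Step 3: the force needed to remove the noise.** Let $M\le\ell$. Let $X$ have rows $x^T(n-j)$, let $V$ have entries $v(n-j)$, and let $W=\mathrm{diag}(\lambda^j)$, where $0\le j<M$. Iterating (4) and using $\Phi(n)=\lambda^M\Phi(n-M)+X^TWX$ gives
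$$\sum_{j<M}\lambda^jG(n-j)=X^TW\big(Xh(n)-V\big)+\lambda^M\Phi(n-M)\big(h(n)-h(n-M)\big).$$
For large $n$, except with probability $Ce^{-cM}$, the singular values of $X$ lie in $[\sqrt N/4,2\sqrt N]$, $\|V\|\ge\sqrt M/2$, and $\|\Phi(n-M)\|\le C_1N$. In that case
$$\sum_{j<M}\|G(n-j)\|\ge\lambda^M\Big[\tfrac18\sqrt{NM}-CN\big(\|h(n)\|+\|h(n-M)\|\big)\Big].\tag{10}$$

**Step 4: conclusion.** Take $\eta>0$ small in terms of $\varepsilon$, and then $N,L$ large in terms of both. Assume $K\le\eta N$, and put
$$M=\big\lfloor\min\{\eta N,L^{1-\varepsilon}\}\big\rfloor,\qquad r=\sqrt{M/N},\qquad\Omega=\frac{\lambda^M\Lambda}{r^2}\ge\frac{\lambda^{-(N-3\ell)}}M\ge L^{\varepsilon/2}.$$
It suffices to prove $\underline D\ge\eta r^2$. Suppose the contrary.

Let $T\to\infty$ along a sequence that attains $\underline D$ and on which $EZ_T/T\to p$. Draw $n$ uniformly from $[M,T-1]$, independently of the data. For large $T$ and each $0\le j\le M$, we have $E\|h(n-j)\|^2\le\eta r^2$. Hence $\|h(n-j)\|\le10\sqrt\eta\,r$ with probability at least $0.99$.

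By Step 1 and (10), with probability at least $0.9$ the times $n-M,\dots,n$ are all good and
$$\sum_{j<M}\|G(n-j)\|\ge\Gamma:=\frac{\lambda^M\sqrt{NM}}{16}=\frac{\Omega Mr}{16\Lambda}.$$
If $n-j$ is good and $n-j-1$ is not crowded, then $G(n-j)$ is $\ell$-sparse. By (6) and (7), all such terms together have expectation at most $CMr/\Lambda\le C\Gamma/\Omega$. Since $\Omega$ is large, they total at most $\Gamma/2$ with probability at least $0.9$.

Every other term is at most $a\sqrt N$. It follows that $a>0$ and that, with probability at least $1/2$, there are at least $\max\{1,\Gamma/(2a\sqrt N)\}$ good crowded times in $[n-M,n-1]$. Taking expectations,
$$p\ge\frac1{2M},\qquad pa\sqrt N\ge\frac{c\,\Omega r}\Lambda.\tag{11}$$

*First consider a wide attraction range, $\alpha r\le\sqrt N$.* With positive probability, $n$ is good, both $\|h(n)\|$ and $\|h(n-1)\|$ are at most $10\sqrt\eta\,r$, and $\sigma=\mathrm{sgn}\,w(n-1)$ lies in $\{\pm1\}^N$. The last property uses the density found in Step 2. On this event, (2) gives
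$$\|G(n)+a\sigma\|\le a\sqrt K+b\|h(n-1)\|\le11a\sqrt{\eta N}.$$
Then (6) and (7) give $(c_1-11\sqrt\eta)\,a\sqrt N\le Cr/\Lambda$. Since $p\le1$, (11) forces $\Omega\le C$. This is false for large $L$.

*Next consider a narrow range, $\alpha r>\sqrt N$.* Since $b=a\alpha$, (11) gives $pB\ge c\Omega$. Hence $B\ge cL^{\varepsilon/2}$ and $2N/B\le Np$. For large $L$, (8) now yields $cpN\log L\le\log L+1$, so $p\le C/N$. But (11) gives $p\ge1/(2\eta N)$, a contradiction for small $\eta$. ∎

### B. A Matching Upper Bound

Let
$$D_{\rm or}=K\,\frac{1-\lambda}{1+\lambda}.$$
This is the classical expression for the MSD of an oracle RLS filter that adapts only the nonzero taps. When $\mathcal C_S$ is empty, it is the term $D_L(\infty)$ of [7].

***Theorem 2.*** Let $\varepsilon,\eta>0$. Suppose that $K\ge1$, $L\ge e$, and
$$\max\{K,L\}\le a^{-2}\le N^{1-2\varepsilon},\qquad\alpha\max\big\{a,\sqrt{KL/N}\big\}\le N^{-\varepsilon}.\tag{12}$$
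If $N\ge N_0(\varepsilon,\eta)$, then both $D=\underline D$ and $D=\overline D$ satisfy
$$\big|\sqrt D-\sqrt{D_{\rm or}}\big|\le\eta\sqrt{D_{\rm or}}+2a\sqrt{|\mathcal C_S|}+\frac{N^\eta}{a\sqrt N}.\tag{13}$$

*Proof.* The hypotheses give $1/(2N)\le\mu\le(\log N)/N$ and $a\sqrt K\le1$. They also show that $b$, $\sqrt{K/N}$ and $R:=1/(a\sqrt N)$ are at most $N^{-\varepsilon}$.

Write $U\prec V$, or $U=O_\prec(V)$, if for all $\nu,A>0$ and $N\ge N_0(\varepsilon,\nu,A)$ we have $\Pr(|U|>N^\nu V)\le N^{-A}$ at all large times. By the union bound, polynomially many instances of such an estimate can be used together.

**Step 1: matrix estimates.** Put $\Delta(n)=\mu\Phi(n)-I$. We show that
$$\|P(n)\|\prec L/N,\qquad|G^T(n)k(n)|\prec a,\tag{14}$$
and that, simultaneously for all $y,y'$,
$$|y^T\Delta(n)y'|\prec N^{-1/2}\big(\|y\|_1\|y'\|+\|y\|\|y'\|_1\big).\tag{15}$$

If $X$ contains the last $m'$ regressors as rows, then $\Phi(n)\succeq\lambda^{m'}X^TX$. Taking $m'=\lceil(1+\nu)N\rceil$ and using (F1) and $L\le N$ gives the first bound in (14).

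Taking $m'=2N$ gives $\|P(n)\|\le L^2\,\mathrm{tr}\,(X^TX)^{-1}$. The diagonal entries of this inverse have law $1/\chi^2_{N+1}$. Together with (4), this shows that for every fixed $q\ge1$ and large $N,n$,
$$E\|P(n)\|^q\le N^{3q},\qquad E\|u(n)\|^q\le N^{2q},\qquad E\|h(n)\|^q\le N^{5q}.\tag{16}$$

Since $x(n)$ is independent of the past,
$$|G^T(n)P(n-1)x(n)|\prec\|P(n-1)G(n)\|\prec aL/\sqrt N.$$
Apply Step 1 of the preceding proof with $\nu$ in place of $\varepsilon$. The variable $\|\Pi(n-1)x(n)\|^2$ has law $\chi^2_{2\ell}$. So (7) gives $x^T(n)P(n-1)x(n)\ge c_\nu L^{1-\nu}$, except with probability exponentially small in $N$. The formula for $k(n)$ now gives the second bound in (14).

For fixed unit vectors and large $n$, Bernstein's inequality gives
$$\Pr\big(|y^T\Delta y'|>C(\sqrt{\mu t}+\mu t)\big)\le2e^{-t}\qquad(t\ge1).$$
Take $t=\kappa\log^2N$ and use $1/4$-nets on all pairs of supports of size $\kappa$. This involves at most $(9N)^{2\kappa}$ pairs of points. It yields $|y^T\Delta y'|\prec\sqrt{\kappa/N}$ simultaneously for all $\kappa\le N$ and all $\kappa$-sparse unit vectors.

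Sort the entries of a general $y$ by decreasing magnitude and split it into blocks of sizes $1,2,4,\dots$. Block $i\ge0$ has norm at most $\min\{\|y\|,2^{-i/2}\|y\|_1\}$. Do the same for $y'$. Summing over the $O(\log^2N)$ pairs of blocks proves (15).

**Step 2: an energy inequality.** Let $Q_y(n)=(w(n)-y)^T\Phi(n)(w(n)-y)$ and $Q=Q_{w_0}$. Expand $Q_y(n+1)$ using (3) and $x^TPx\le1$, where symbols without a time argument are taken at time $n+1$:
$$Q_y(n+1)\le\lambda Q_y(n)+(d-x^Ty)^2+2G^T(w(n)-y)+2e\,G^Tk+G^TPG.$$
By (14), $G^TPG\prec a^2L\le1$. Also $|e|\prec1+\|h(n)\|$. If $y$ is determined by the data up to time $n$, it follows that
$$Q_y(n+1)\le\lambda Q_y(n)+2G^T(w(n)-y)+O_\prec\big(1+\|y-w_0\|^2+a\|h(n)\|\big).\tag{17}$$

First take $y=w_0$. The zero taps contribute nonpositively to $G^Th(n)$, so $G^Th(n)\le a\sqrt K\|h(n)\|$. Moreover $a\|h(n)\|\prec\sqrt{Q(n)/N}$ by (14). Hence
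$$Q(n+1)\le\lambda Q(n)+O_\prec\big(1+\sqrt{KQ(n)/N}\big)\le(1-\mu/2)Q(n)+O_\prec(K).$$
Iterate this over $N^2$ steps, controlling the starting value by (16). We get $Q\prec KN$, and so
$$\|h\|^2\prec KL.\tag{18}$$

To improve this, put $F(n)=a\|h_{\mathcal C_0}(n)\|_1$. We have $\|h\|^2=\mu Q-h^T\Delta h$ and $\|h\|_1\le F/a+\sqrt K\|h\|$. Apply (15) and absorb the term $\sqrt{K/N}\|h\|^2$ on the left. This gives $\|h\|^2\prec Q/N+RF\|h\|$. By (12) and (18), $bR\|h\|=\alpha\|h\|/\sqrt N\prec N^{-\varepsilon}$. Therefore
$$\|h\|\prec\sqrt{Q/N}+N^{-\varepsilon}F,\qquad b\|h\|^2\prec N^{-\varepsilon}(Q/N+F).\tag{19}$$

By (2), $G(n+1)$ differs from $-a\,\mathrm{sgn}\,w_{\mathcal C_0}(n)$ by a vector of norm at most $a\sqrt K+b\|h(n)\|$. Thus, for every $y$,
$$G^T(n+1)(w(n)-y)\le a\|y_{\mathcal C_0}\|_1-F(n)+\big(1+b\|h(n)\|\big)\|w(n)-y\|.\tag{20}$$
Substituting (19) and (20) in (17), with $y=w_0$, gives
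$$Q(n+1)\le(1-\mu/2)Q(n)-F(n)+O_\prec(1).$$
Iterating as before yields $Q\prec N$. Summing the same inequality over $N$ steps, and using (19) again, we obtain
$$\frac1N\sum_{j=n-N+1}^nF(j)\prec1,\qquad\|h\|+b\|h\|^2\prec1+N^{-\varepsilon}F.\tag{21}$$

**Step 3: from the average of $F$ to its last value.** Following the idea of [14], we compare the trajectory with its own earlier points. For $n-N<i\le n$, let $\bar F_i$ be the average of $F(i),\dots,F(n)$. Fix $\nu<\varepsilon$.

Take $y=w(i)$ in (17) and (20), and sum over the times $i,\dots,n$. Since $Q_y(i)=0$ and $Q_y\ge0$, (21) gives the following outside an event of probability $N^{-A}$, for any fixed $A$. We have $\bar F_{n-N+1}\le N^\nu$ and, for all $i$,
$$\bar F_i-F(i)\le N^\nu\big(1+N^{-2\varepsilon}F(i)^2+N^{-\varepsilon}\bar F_i\big).$$

If $\bar F_i\le N^\varepsilon$, then $\bar F_i-F(i)\le3N^\nu$. Indeed, either the left side is nonpositive or $F(i)<N^\varepsilon$. Moreover,
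$$\bar F_{i+1}=\bar F_i+\frac{\bar F_i-F(i)}{n-i}\qquad(i<n).$$
Induction on $i$ gives $\bar F_i\le N^\nu(4+3\log N)\le N^\varepsilon$ throughout. Since $\bar F_n=F(n)$, we have proved
$$\|h_{\mathcal C_0}(n)\|_1\prec1/a.\tag{22}$$

**Step 4: the error is spread over the zero taps.** Fix $0<\vartheta<\min\{\varepsilon,\eta,1/6\}$, and define $q\in(2,3)$ by $1/q=1/2-\vartheta$. For a random sequence $U$, define the seminorm
$$\langle U\rangle=\Big(\limsup_{T\to\infty}\frac1T\sum_{n<T}E|U(n)|^q\Big)^{1/q}.$$
Put $z=\mu u$ and $f=\Delta h$, so that $h=z-f$.

Let $i\in\mathcal C_0$. Write $z_i,f_i,h_i$ for the values at time $n$, and $G_i=\beta g(h_i)$. By (4),
$$z_i(n+1)=z_i+\mu\big(G_i-z_i+x_i(n+1)v(n+1)\big).$$
If $|z_i|>2|f_i|$, then $h_i$ has the sign of $z_i$ and $|h_i|\le\frac32|z_i|$. Since $b\le1/3$, (2) gives $\mathrm{sgn}(z_i)G_i\le-a+|z_i|/2$. Otherwise, $|G_i|\le a$ and $|z_i|^q\le8|f_i|^q$. In both cases,
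$$|z_i|^q\,\mathrm{sgn}(z_i)(G_i-z_i)\le-a|z_i|^q-\tfrac12|z_i|^{q+1}+16a|f_i|^q.$$

Expand $|z_i(n+1)|^{q+1}$ to first order about $z_i$. The noise term has conditional mean zero. The conditional mean of the remainder is at most
$$C\mu^2\big(|z_i|^{q-1}+|z_i|^{q+1}\big)+C\mu^{q+1}.$$
We have $C\mu|z_i|^{q-1}\le a|z_i|^q+C^qa(\mu/a)^q$ and $\mu^q\le a(\mu/a)^q$. Therefore, for large $N$,
$$E|z_i(n+1)|^{q+1}-E|z_i(n)|^{q+1}\le\mu a\big(-E|z_i|^q+CE|f_i|^q+C(\mu/a)^q\big).$$
Summing over $n$ and $i\in\mathcal C_0$ gives
$$\big\langle\|z_{\mathcal C_0}\|_q\big\rangle\le C\big\langle\|f\|_q\big\rangle+CN^{1/q}\mu/a.\tag{23}$$

A vector $y$ in the unit ball of the norm dual to $\|\cdot\|_q$ has $\|y\|\le1$ and $\|y\|_1\le N^{1/q}$. Hence (15), (22) and $\sqrt{K/N}\le N^{-\vartheta}$ give
$$\|f\|_q\prec N^{-\vartheta}\|h\|+N^{-1/2}\|h\|_1\prec N^{-\vartheta}\|h\|+R.$$
By (16) and the Cauchy–Schwarz inequality, the exceptional events contribute less than any fixed power of $1/N$ to the moments. With $H=\langle\|h\|\rangle<\infty$, we conclude that
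$$\big\langle\|f\|_q\big\rangle\le N^{o(1)}\big(N^{-\vartheta}H+R\big),\qquad\big\langle\|h_{\mathcal C_0}\|_1\big\rangle\le N^{o(1)}/a.\tag{24}$$

**Step 5: comparison with the oracle.** Define
$$\zeta(n)=\mu\sum_{j=0}^n\lambda^jx_{\mathcal C_1}(n-j)v(n-j).$$
Then $E\|\zeta(n)\|^2\to D_{\rm or}$. Conditioning on $v$ shows that $E\|\zeta(n)\|^4\le9D_{\rm or}^2$, so $\langle\|\zeta\|\rangle\le2\sqrt{D_{\rm or}}$.

For $i\in\mathcal C_L$, (2) gives $|G_i(n+1)|\le b|h_i(n)|$. For $i\in\mathcal C_S$, it gives $|G_i(n+1)|\le a$. By (4), $z_{\mathcal C_1}-\zeta$ is an exponentially weighted average of $G_{\mathcal C_1}$ plus a vanishing initial term. Thus
$$\big\langle\|z_{\mathcal C_1}-\zeta\|\big\rangle\le a\sqrt{|\mathcal C_S|}+bH.\tag{25}$$

Let $\kappa=\lceil N^{1-2\vartheta}\rceil\ge K$, and let $\mathcal J\subset\mathcal C_0$ index the $\kappa$ largest values of $|h_i|$ on $\mathcal C_0$. Then
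$$h-\zeta=h_{\mathcal C_0\setminus\mathcal J}+z_{\mathcal J}-f_{\mathcal J\cup\mathcal C_1}+(z_{\mathcal C_1}-\zeta).$$
The choice of $\mathcal J$ and Hölder's inequality give
$$\|h-\zeta\|\le\kappa^{-1/2}\|h_{\mathcal C_0}\|_1+\kappa^\vartheta\|z_{\mathcal C_0}\|_q+(2\kappa)^\vartheta\|f\|_q+\|z_{\mathcal C_1}-\zeta\|.$$
Substituting (23)–(25), we find
$$\big\langle\|h-\zeta\|\big\rangle\le a\sqrt{|\mathcal C_S|}+\big(b+N^{-2\vartheta^2+o(1)}\big)H+N^{\vartheta+o(1)}R.$$
The coefficient of $H$ tends to zero, and $H\le\langle\|h-\zeta\|\rangle+2\sqrt{D_{\rm or}}$. So for large $N$, $\langle\|h-\zeta\|\rangle$ is at most the right side of (13). Since $q>2$, the same bound holds in the time-averaged mean square norm. The triangle inequality then gives (13). ∎

## IV. Best Steady State Mean Square Performance of the $l_0$-RLS

Let $D^*$ denote either $\inf_{\alpha,\gamma}\underline D$ or $\inf_{\alpha,\gamma}\overline D$. The tuning is allowed to depend on $w_0$.

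***Theorem 3.*** Under assumptions 1–3, let $N\to\infty$ with
$$K=N^{\rho+o(1)}\ge1,\qquad N(1-\lambda)=(\theta+o(1))\log N,$$
where $0\le\rho<1$ and $\theta>0$.

**(a)** Whatever the values of the nonzero taps,
$$D^*\to0\quad\text{if }\theta<1,\qquad\qquad\liminf D^*>0\quad\text{if }\theta>1.$$

**(b)** Let $\theta<1$. Suppose that every nonzero tap has magnitude at least $N^\tau$, for some fixed $\tau>\frac12\max\{-\theta,\ \rho+\theta-1\}$. If $\theta\ge\rho$, then
$$D^*=N^{\theta-1+o(1)}.$$
If $\theta<\rho$, there is a tuning for which both $\underline D$ and $\overline D$ equal $(1+o(1))D_{\rm or}$.

*Proof.* We have $L=N^{\theta+o(1)}$ and $D_{\rm or}=N^{\rho-1+o(1)}$.

First let $\theta>1$. Theorem 1, with $\varepsilon$ chosen so that $(1-\varepsilon)\theta>1$, gives $D^*\ge c_\varepsilon$ for large $N$.

Next let $\theta<1$. Take $\alpha=1/N$ and choose $\gamma$ so that $a^{-2}=\max\{L,\sqrt{KN}\}$. Condition (12) holds for some fixed $\varepsilon>0$, and Theorem 2 gives
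$$\overline D\le N^{o(1)}\big(L/N+\sqrt{K/N}\big)\to0.$$
This proves (a).

For (b), take
$$\alpha=N^{-\tau},\qquad\gamma=\frac1{\alpha(1-\lambda)\sqrt{\max\{K,L\}}},$$
so that $a^{-2}=\max\{K,L\}$. The condition on $\tau$ gives (12), and $\mathcal C_S$ is empty.

If $\theta<\rho$, apply Theorem 2 instead with $a^{-2}$ as small as its proof allows. We record the needed extension separately below, since (12) as stated requires $a^{-2}\ge K$. If $\theta\ge\rho$, (13) gives $\overline D\le N^{\theta-1+o(1)}$. Theorem 1 gives $\underline D\ge N^{(1-\varepsilon)\theta-1+o(1)}$ uniformly over all tunings, for every $\varepsilon\in(0,1)$. This proves the first assertion of (b).

*The case $\theta<\rho$.* Keep $\alpha=N^{-\tau}$. Choose $\varepsilon>0$ so that, for large $N$,
$$K\le N^{1-4\varepsilon},\qquad\alpha\max\big\{L^{-1/2},\sqrt{KL/N}\big\}\le N^{-2\varepsilon}.$$
Fix $0<\chi<\min\{\varepsilon,(\rho-\theta)/2\}$ and take $a^{-2}=KN^{-2\chi}\ge L$. Thus $a\sqrt K=N^\chi$ and $b\le N^{-2\varepsilon}$. All requirements of (12) hold except $K\le a^{-2}$, and we still have $a\le1$ and $\sqrt{K/N}\le N^{-\varepsilon}$.

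Apart from these two consequences, the proof of Theorem 2 uses $K\le a^{-2}$ only to derive (20). There it bounds $\|G_{\mathcal C_1}(n+1)\|$ by $a\sqrt K\le1$. Since $\mathcal C_S$ is now empty, we instead have $|G_i(n+1)|\le b|h_i(n)|$ on all of $\mathcal C_1$. Hence
$$\big\|G(n+1)+a\,\mathrm{sgn}\,w_{\mathcal C_0}(n)\big\|\le b\|h(n)\|,$$
and (20) remains valid. So does (13). Its last term is $N^{\eta-\chi}\sqrt{K/N}=o(\sqrt{D_{\rm or}})$ for $\eta<\chi$. Letting $\eta\to0$ proves the second assertion. ∎

When $\rho+\theta<1$, the exponent $\tau$ may be negative. In particular, part (b) covers every fixed nonzero impulse response padded with zeros, for all $0<\theta<1$.

There are thus two critical memories. Under the hypothesis of (b) and for $\rho>0$, the oracle MSD is attained above $N/\log K$ and is missed by a power of $N$ below it. Below $N/\log N$, the MSD no longer tends to zero. Theorem 1 places no upper limit on $L$, so this last conclusion also covers much shorter memories, such as $\sqrt N$ and $K\log N$.

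The results do not decide whether $D^*\to0$ at $\theta=1$. They also rely on independent regressors, and their extension to a tapped delay line remains open.
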